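# EXISTENCE OF OPTIMAL CONTROLS FOR DISCRETE PARAMETER STOCHASTIC PROBLEMS WITH MATCHED NOISE AND RATIONAL LINEAR OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let $\xi$ be a random vector in $\mathbb R^d$ which has a density, and whose components list the initial state, the disturbances $\xi_i$, and any sensor noises of the system

$$X_{i+1}=X_i+f_i(X_i,u_i,\xi_i),\qquad i=0,\dots,k-1. \tag{1.1}$$

The control $u_i$ must be a function of the observation

$$y_i=H_i\xi+\sum_{j<i}D_{ij}u_j. \tag{1.2}$$

Write $u=(u_0,\dots,u_{k-1})$. We wish to minimize $Ec(\xi,u)$, possibly under constraints

$$Eq_j(\xi,u)\le0. \tag{1.3}$$

The states are functions of $(\xi,u)$, so $c$ and the $q_j$ may depend on the whole path. The controls may belong to different stations, which may forget, delay, or share their data in any way.

Kushner [13] derived multiplier rules for such problems, both for controls measurable over fixed $\sigma$-algebras and for smooth functions of an output. These rules presuppose an optimal control. When the information is not nested and the problem is not convex, its existence is a serious question.

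We prove existence, for lower semicontinuous and coercive costs, under two conditions on (1.2). The $H_i$ must have rational, or more generally real algebraic, entries in some basis. The noise must be *matched*: a shift of $\xi$ can reproduce the effect of the controls on the observations. The second condition is automatic when all $D_{ij}=0$. The observations may overlap and satisfy linear relations in any way, and no convexity is needed. In particular, every finite horizon decentralized linear quadratic Gaussian problem with rational matrices, nondegenerate actuator noise, observations linear in the past states, and positive definite control weights has an optimal control. With constraints, a randomization common to all stations is needed in general. The optimal control is Borel, and we make no claim about its smoothness.

Partially nested quadratic problems were solved by Ho and Chu [10], and Witsenhausen [19] proved existence for his two stage example. The general theorems for nonconvex costs which we know of assume nested information [22], use a common information structure [17], or rest on absolute continuity of the joint law of the observations with respect to a product measure [9], [15], [21]. None of these applies even to the three observations $\xi^1$, $\xi^2$, $\xi^1+\xi^2$. For general observations, the set of laws attainable with common randomization is not closed [18].

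The difficulty is oscillation. In the example just given, the controls $\exp(\mathrm i ny_i)$ become independent of $\xi$ as $n\to\infty$, yet the third remains the product of the other two. With more stations, polynomial phases appear. With overlapping observations, their frequencies can be arbitrary functions of the shared data. Describing all such effects is the inverse problem for directional Gowers norms; see [8] for one direction and [23] for three dependent directions. We use no general inverse theorem. We show instead that an oscillating limit is never an extreme point of the set of limits.

Several ideas are borrowed. The change of variables in Section 3 is a form of Witsenhausen's static reduction [20]. Passing to subgrids comes from the density increment method [6]. Dual functions, and the extraction of an abelian group from cubes, go back to [11] and [4]. Lemma 5.1 is a local relative of a stability theorem of Austin [1] for compact groups, and its proof uses local correction in the spirit of [3] and [12].

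Section 2 collects standard facts. Section 3 states the existence theorem and reduces it to a compactness theorem, which Section 4 reduces to a statement about extreme points. That statement is proved in Sections 5 and 6.

## 2. Mathematical background

2.1. *Convexity and weak convergence.* Every point of a compact metrizable convex set is the barycenter of a probability on its extreme points (Choquet). If the set is the closed convex hull of a compact set $\mathscr K$, then its extreme points lie in $\mathscr K$ (Milman). See [16].

If $c(\xi,u)$ is Borel, bounded below, and lower semicontinuous in $u$, then $Ec$ is weakly lower semicontinuous on the laws with a fixed $\xi$ marginal [2].

2.2. *Loeb measure.* Fix a nonprincipal ultrafilter. A sequence of scales tending to infinity defines an infinite number $N$, and a sequence of functions on $\mathbb Z^D$ defines an *internal* function. We consider the points $x$ for which $x/N$ is finite. We write $dx$ for the Loeb measure obtained from $N^{-D}$ times counting measure, and $\xi$ for the standard part of $x/N$. The image of $dx$ under $\xi$ is Lebesgue measure. A region is called *bounded* if $\xi$ is bounded on it. Standard parts of values are understood in integrals.

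Fubini's theorem holds, and every bounded measurable function agrees almost everywhere with an internal one [5], [14]. We will also use the following consequence of the law of large numbers, which we call *sampling*. If $F(x)$ is the mean of a bounded $G(x,z)$ over a bounded region of $z$, then, on any bounded region, $F$ is an almost everywhere limit of finite averages of functions $G(\cdot,z_c)$.

2.3. *Differences.* Let $\mathbb T=\mathbb R/\mathbb Z$, let $\|a\|$ be the distance from $a$ to $\mathbb Z$, and put $e(a)=\exp(2\pi\mathrm ia)$. Write

$$\partial_v\lambda(y)=\lambda(y)-\lambda(y+v),\qquad \Delta_vG(y)=G(y)\overline{G(y+v)}.$$

When directions $v_1,\dots,v_s$ are understood, put $\partial_h=\partial_{h_1v_1}\cdots\partial_{h_sv_s}$, and $y_\omega=y+\sum_j\omega_jh_jv_j$ for $\omega\in\{0,1\}^s$. Directions are *reduced* if they are primitive integer vectors, any two of which are equal or linearly independent.

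Let $G$ be bounded with bounded support. Let $B_j$ be bounded and invariant under all multiples of an integer vector $\tilde v_j\ne0$. Then $s$ applications of the Schwarz inequality give

$$\Big|\int G\prod_{j=1}^sB_j\,dx\Big|^{2^s}\le C\iint\Delta_{h_1\tilde v_1}\cdots\Delta_{h_s\tilde v_s}G\,dx\,dh. \tag{2.1}$$

2.4. *Weyl sums.* Fix $p\ge1$. Call $a$ *major* if $N^p\|qa\|$ is finite for some standard integer $q\ge1$, and *minor* otherwise. The major numbers form a group. Let $a$ be minor, let $Q\neq0$ be a rational form of degree $p$, and let $R$ be any internal polynomial of lower degree. Then, for every integrable $W$,

$$\int W(\xi)\,e\big(aQ(x)+R(x)\big)\,dx=0. \tag{2.2}$$

The same holds when $x$ is confined to a residue class. In one variable this is Weyl's inequality ([7], Proposition 4.3). The general case follows by integrating along an integer direction on which $Q$ does not vanish.

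## 3. The existence theorem

3.1. *Definitions and assumptions.*

DEFINITION 3.1. *A pure control is given by Borel maps $u_i=\gamma_i(y_i)\in U_i$. A mixed control is given by Borel maps $u_i=\gamma_i(y_i,\theta)\in U_i$, where the random variable $\theta$ is independent of $\xi$ and is the same for all $i$.*

ASSUMPTION 3.1. *The vector $\xi$ has a density $\rho$, and the $U_i$ are nonempty closed subsets of Euclidean spaces.*

ASSUMPTION 3.2. *In some basis of $\mathbb R^d$, the kernel of each $H_i$ is spanned by vectors with real algebraic coordinates.*

ASSUMPTION 3.3. *Put $D_{ij}=0$ for $j\ge i$. There are matrices $K_j$ such that $D_{ij}=H_iK_j$ for all $i,j$.*

ASSUMPTION 3.4. *The functions $c$ and $q_j$ are Borel, bounded below, and lower semicontinuous in $u$. For each $\xi$, $c(\xi,u)\to\infty$ as $|u|\to\infty$ in $U=\prod U_i$.*

If the $f_i$ are continuous in the state and control and $A$ is closed, then Assumption 3.4 admits the exact constraint $P\{X_n\in A\}\ge1-\varepsilon$.

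THEOREM 3.1. *Under Assumptions 3.1 to 3.3, the set of laws of $(\xi,u)$ under mixed controls is weakly closed. Suppose also that Assumption 3.4 holds, and that some mixed control of finite cost satisfies (1.3). Then there is an optimal mixed control. If there are no constraints, there is an optimal pure control.*

EXAMPLE 3.1. Let $X_{i+1}=A_iX_i+B_i(u_i+\xi_i)$, where $A_i,B_i$ are rational and $(X_0,\xi_0,\dots,\xi_{k-1})$ is a nondegenerate Gaussian vector. Divide the components of each $u_i$ among any number of stations. Let each station observe any rational linear function of $X_0,\dots,X_i$, and list the stations acting at one time in any order. The states depend only on $X_0$ and the sums $u_i+\xi_i$, so Assumption 3.3 holds. Hence there is an optimal pure control for every nonnegative quadratic cost in the states plus a positive definite quadratic cost in the controls.

The substance of Theorem 3.1 is in the next result. Write $\gamma(Hz,\theta)$ for the vector with components $\gamma_i(H_iz,\theta)$.

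THEOREM 3.2. *Let Assumption 3.2 hold, and let the $U_i$ be compact metric spaces. For any sequence $\gamma^n$ of mixed controls, there are a subsequence and a mixed control $\gamma$ such that*

$$E\int\psi\big(z,\gamma^n(Hz,\theta)\big)\,dz\to E\int\psi\big(z,\gamma(Hz,\theta)\big)\,dz \tag{3.1}$$

*for every continuous $\psi$ with compact support.*

PROOF OF THEOREM 3.1. Fix a pure control, and put $S_j(z)=z-K_j\gamma_j(H_jz)$. Since $H_iK_j=0$ for $i\le j$, the map $S_j$ leaves $H_iz$ unchanged for $i\le j$. It translates each fiber of $H_j$, so it is a bijection which preserves Lebesgue measure. The same is then true of $S_0\cdots S_{k-1}(z)=z-K\gamma(Hz)$, where $Ku=\sum K_ju_j$. If $\xi=z-K\gamma(Hz)$, induction on $i$ gives $y_i=H_iz$. Therefore

$$\int\psi\big(\xi,u(\xi)\big)\,d\xi=\int\psi\big(z-K\gamma(Hz),\gamma(Hz)\big)\,dz. \tag{3.2}$$

Let the laws under mixed controls $\gamma^n$ converge to $P$. Apply Theorem 3.2 to the one point compactifications of the $U_i$. In the limit control, replace the value $\infty$ by a fixed point of $U_i$, and let $P'$ be the resulting law.

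If $\psi\ge0$ is continuous with compact support in $\mathbb R^d\times U$, then so is $\psi(z-Ku,u)$, and the replacement can only increase its integral. Use (3.2), and approximate $\rho$ in $L_1$ by nonnegative continuous functions. This gives $\int\psi\,dP\le\int\psi\,dP'$. Both measures are probabilities, so $P=P'$.

Assumption 3.4 makes a minimizing sequence tight. By Section 2.1, any limit law is feasible and optimal. The cost of a mixed control is an average of costs of pure controls, which gives the last assertion. *Q.E.D.*

3.2. *Remarks on the assumptions.* In these examples $\xi$ is standard normal.

(i) Assumption 3.3 cannot be omitted. In the familiar example $y_0=\xi$, $y_1=u_0$, $c=u_0^2+(u_1-\xi)^2$, the infimum $0$ is not attained.

(ii) Linear observations cannot be replaced by smooth ones. Let the $U_i$ be the unit circle, and let $y_0=\xi^1$, $y_1=\xi^2$, $y_2=\xi^1+\xi^2+a(\xi^3)$, where $a$ is smooth and equals $0,1,\sqrt2$ on three intervals. Let $c=|u_0u_1-u_2|^2$ when $\xi^3$ is in the first two intervals, $c=|u_0u_1+u_2|^2$ in the third, and $c=0$ elsewhere. The controls $e(ny_i)$ show that the infimum is $0$. Zero cost would force $\gamma_2(y)=e(\lambda y+\mu)$ almost everywhere, with $\lambda\in\mathbb Z$ and $\lambda\sqrt2\in\frac12+\mathbb Z$. This is impossible.

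(iii) With constraints, the independent randomizations of [13] do not suffice. Take $a=0$ in (ii), and minimize $E\operatorname{Re}u_0$ subject to $E|u_0u_1-u_2|^2\le0$, $E\operatorname{Im}u_0=0$, and $E\operatorname{Re}u_0\ge0$. Under independent randomization, the first constraint forces $u_0=e(\lambda y_0+\mu)$, so $Eu_0\ne0$. The infimum $0$ is not attained.

(iv) We do not know whether Assumption 3.2 can be omitted.

## 4. Controls on a lattice and their extreme laws

DEFINITION 4.1. *A family consists of a countable set $J$ of coordinates and countably many members. Each member has a surjective integer matrix $H$, acting on finitely many coordinates of $x\in\mathbb Z^J$. It also has a type, which prescribes the functions $g(Hx)$ that may be assigned to it.*

*Type $(0,0)$: $g$ has a given period $q$ in each variable, and takes values in a given compact metric space.*

*Type $(r,0)$, $r\ge1$: $g$ is any map from $\mathbb Z^r$ to a given compact metric space.*

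*Type $(r,p)$, $r\ge0$, $p\ge1$: $g(w,t)=\sum_{j=0}^p\lambda^{(j)}(w)\binom tj$ maps $\mathbb Z^r\times\mathbb Z$ to $\mathbb T$. We call $\lambda=\lambda^{(p)}$ the leading coefficient.*

Order the types lexicographically. Constants have type $(0,0)$. For integer $b$ and $\tau$, the substitution $x\mapsto b+\tau x$ preserves every type.

Let $\xi$ have independent standard normal coordinates indexed by $J$. An assignment of functions and a scale $N$ define the joint law of $\xi$ and all the $g(H\lfloor N\xi\rfloor)$. Let $\mathscr K$ be the compact set of limits of such laws as $N\to\infty$, and let $\mathscr C$ be its closed convex hull. By separation, $\mathscr C$ contains every limit of mixtures of laws whose scales tend to infinity.

An *extreme law* is an extreme point $P$ of $\mathscr C$. By Milman's theorem, $P$ is the limit of a sequence of assignments. We regard such a sequence as an internal assignment, and call it a *realization* of $P$. Write $P_m$ and $E_m$ for conditioning on $\xi=m$. By Fubini's theorem, the law of a member under $P_m$ depends only on $Hm$. A member is *determined* if it is almost surely a function of $\xi$, and hence of $H\xi$.

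THEOREM 4.1. *Under an extreme law of any family, every member is determined.*

PROOF OF THEOREM 3.2. Suppose first that the kernels are rational. We may take each $H_i$ to be a surjective integer matrix, of rank $r_i$, and regard $u_i$ as a member of type $(r_i,0)$. Approximation by step functions shows that the law of $(\xi,\gamma(H\xi))$ is in $\mathscr K$ for each pure $\gamma$. So $\mathscr C$ contains the laws of all mixed controls.

Conversely, by Theorem 4.1 and Choquet's theorem, each point of $\mathscr C$ is an average of laws of pure controls. Let $\theta$ be the law selected, and let $\gamma_i(y,\theta)$ be a jointly Borel version of the value of $u_i$ given $H_i\xi=y$. This is a mixed control with the required law. Since $\mathscr C$ is compact, (3.1) follows.

In general, we may suppose that the entries of the $H_i$ lie in a real number field $\mathbb F$. As $\mathbb Q$-linear maps on $\mathbb F^d$, the $H_i$ have rational matrices. The algebra $\mathbb R\otimes_{\mathbb Q}\mathbb F$ splits as $\mathbb R\oplus\mathbb A$, the first factor being the given embedding. Over $\mathbb R$, therefore, these matrices act as $(z,z')\mapsto(H_iz,H_i'z')$. Apply the rational case to the $\gamma^n$, regarded as controls which ignore $z'$. In the limit control, give $z'$ a continuous density of compact support and absorb it into $\theta$. *Q.E.D.*

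4.1. *Adding members.* Given a realization of an extreme law $P$, we may add countably many coordinates and members, with internal functions of our choice. The enlarged law is an average of extreme laws of the enlarged family, which we call its *components*. Any Borel relation which holds almost surely in the enlarged realization holds under almost every component.

LEMMA 4.1. *Almost every component restricts to $P$ on the old family. Added members which are determined under almost every component are jointly independent of the old members, given $\xi$.*

PROOF. The restrictions lie in $\mathscr C$ and average to the extreme point $P$, so almost all equal $P$. Under each component, the old variables are independent of the new normal coordinates. Let $F$ be a bounded function of the old variables with $E[F\mid\xi]=0$. Under almost every component, $F$ is orthogonal to all bounded functions of $\xi$ and of the determined members. Now average over the components. *Q.E.D.*

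4.2. *Weighted subgrids.* For a standard integer $L$, let the coordinates of $b$ be uniform on the integers in $[0,N/L)$. Let $\tau$ be uniform on the integers in $[N/L,(1+L^{-2})N/L]$, all these being independent. Call $R(x,\tau)$ *negligible* if

$$\iint W(x/N,\tau/N)B(x)R(x,\tau)\,dx\,d\tau=0$$

for every integrable $W$ and bounded $B$.

LEMMA 4.2. *In a realization of an extreme law, let $\psi(Hx)$ be real, with $|\psi|\le1$ and $E[\psi\mid\xi]=0$. Suppose that for each $L$ there are bounded internal weights $\Phi^\pm(Hb,\tau)\ge0$ with the following property. For each $n$ with $|Hn|\le L^2$, the substitution $x=b+\tau n$ gives*

$$\Phi^\pm=1\pm c_n\psi(Hx)+\text{a negligible function}, \tag{4.1}$$

*where $|c_n-1|\le1/L$. Then $\psi$ is orthogonal to every bounded function of $\xi$ and the members.*

PROOF. Taking $n=0$ shows that $E\Phi^\pm=1$. Choose $(b,\tau)$ with density $\Phi^\pm$, and use the assignment $n\mapsto g(Hb+\tau Hn)$ at scale $L$. This gives a mixture of laws at scale $L$.

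Put $x=b+\tau\lfloor L\xi\rfloor$, and consider finitely many coordinates. As $L\to\infty$, we have $x/N-\xi\to0$ uniformly for bounded $\xi$. Without the weight, the law of $x$ approaches that of $\lfloor N\xi\rfloor$ in total variation. By (4.1), the two mixtures therefore converge to the laws obtained from the realization by weighting with $1\pm\psi$. These lie in $\mathscr C$ and have midpoint $P$, so both equal $P$. *Q.E.D.*

## 5. Two lemmas on cubes

5.1. *Approximate solutions of a difference equation.* Given $p\ge0$ and $M$, write $\langle a\rangle=\min(1,M^p\|a\|)$ for $a\in\mathbb T$. This function is subadditive. For vectors, $|\cdot|$ is the maximum norm.

LEMMA 5.1. *Let $v_1,\dots,v_s\in\mathbb Z^r$ be reduced. There is a $C_0$, and for each $\eta>0$ a $\delta>0$, such that the following holds for all large $M$. Let $\lambda:\mathbb Z^r\to\mathbb T$, and suppose that the mean of $\langle\partial_h\lambda(y)\rangle$ over $|y|,|h|\le C_0M$ is at most $\delta$. Then there are $\lambda_j:\mathbb Z^r\to\mathbb T$ with $\partial_{v_j}^s\lambda_j=0$, for which the mean of $\langle\lambda-\sum\lambda_j\rangle$ over $|y|\le M$ is at most $\eta$.*

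PROOF. The proof has a bounded number of stages. At each, the radius $R$ of the box in use, initially $C_0M$, is divided by a fixed constant.

*Step 1. Correction along flats.* Let $V$ be $\mathbb R^r$ or the span of a subset of the $v_j$. A coset $F$ of $V\cap\mathbb Z^r$ is a *flat* with direction $V$. Its *load* is

$$M^{-s-\dim F}\sum_{y\in F,\,|y|\le R}\ \sum_{|h|\le R}\langle\partial_h\lambda(y)\rangle.$$

Initially $\mathbb Z^r$ has load $O(\delta)$. Let $q<r$, and suppose that all flats of dimension greater than $q$ have load at most $\beta<1$. We will alter $\lambda$ at $O(\sqrt\beta M^r)$ points of the box, so that all flats of dimension at least $q$ have load $O(\sqrt\beta)$ in a smaller box.

Call a $q$ dimensional flat *heavy* if its load exceeds $\sqrt\beta$. A flat of dimension $n>q$ contains at most $\sqrt\beta M^{n-q}$ heavy flats of a given direction. On each heavy flat, with direction $V$, replace $\lambda$ by

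$$\lambda-\Big(\prod_{v_l\notin V}\partial_{h_l'v_l}\Big)\lambda. \tag{5.1}$$

Here $|h'|\le M$ depends on the flat and is chosen below. Where heavy flats meet, use any one of their prescriptions.

Let $F$ have direction $V'$ and dimension at least $q$, and let $V\ne V'$ have dimension $q$. The heavy flats of direction $V$ which meet $F$ lie in one flat of direction $V+V'$. Each meets $F$ in $O(M^{\dim(V\cap V')})$ points of the box. Together they cover $O(\sqrt\beta M^{\dim F})$ of these points. The case $F=\mathbb Z^r$ bounds the number of altered points.

Call a pair $(y,h)$ with $y\in F$ *spoiled* in either of two cases. The first is that some $y_\omega$ lies in a heavy flat of direction other than $V'$. The second is that some $y_\omega$, with $\omega_l=1$ for some $v_l\notin V'$, lies in a heavy flat of direction $V'$. The proportion of spoiled pairs is $O(\sqrt\beta)$. In the first case, fix $h$ and apply the preceding count to a translate of $F$. In the second, vary $h_l$, which produces distinct flats inside one flat of dimension $q+1$.

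If $F$ is not heavy, then $\partial_h\lambda(y)$ is unchanged at unspoiled pairs. If $F$ is heavy, its new value there is $\partial_h\lambda(y)-\partial_{h''}\lambda(y)$, where $h''$ is $h$ with $h_l$ replaced by $h_l'$ for all $v_l\notin V'$. Make these replacements one at a time, using

$$(\partial_{h_lv_l}-\partial_{h_l'v_l})\mu(y)=\partial_{(h_l-h_l')v_l}\mu(y+h_l'v_l). \tag{5.2}$$

After averaging over $h'$, each resulting term contributes at most a constant times the old load of a flat of dimension $q+1$. So for some $h'$ the unspoiled pairs contribute $O(\beta)$. This completes the stage.

*Step 2. A real lift.* After the stage $q=0$, every point has load at most $\beta$, where $\beta\to0$ as $\delta\to0$. Use (5.2) in all $s$ directions and average over $|h'|\le M$. For small $\beta$, this shows that $\partial_h\lambda(y)$ has a real representative $\sigma(y,h)=O(\beta M^{-p})$ for *every* $y,h$ in a smaller box.

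The identity $\partial_{(a+b)v}\mu(y)=\partial_{av}\mu(y)+\partial_{bv}\mu(y+av)$ gives relations among three values of $\sigma$ modulo 1. These hold exactly, because $\sigma$ is small. Each $\partial_v$ is surjective on integer valued functions, so $\lambda$ has a real lift $\tilde\lambda$ with $\partial_h\tilde\lambda=\sigma(\cdot,h)$ on the box for $h=(1,\dots,1)$. The relations extend this equality to $h\in[0,M]^s$.

Let $S_j$ be the average of the translations by $nv_j$, $0\le n<M$. Then $1-S_j$ is an average of the $\partial_{nv_j}$, and $\partial_{v_j}S_j=M^{-1}\partial_{Mv_j}$. Write

$$\tilde\lambda=\sum_{I\subset\{1,\dots,s\}}\tilde\lambda_I,\qquad\tilde\lambda_I=\prod_{j\in I}S_j\prod_{j\notin I}(1-S_j)\tilde\lambda.$$

Then $(\prod_{j\in I}\partial_{v_j})\tilde\lambda_I=O(\beta M^{-p-|I|})$. Summing $|I|$ times along lines in the box, we find a function of size $O(\beta M^{-p})$ with this same difference. Subtract all these functions from $\lambda$. We may now suppose that $\partial_{v_1}\cdots\partial_{v_s}\lambda=0$ on the box $B$ of radius $M$.

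*Step 3. Splitting.* Regard $\lambda$ as a homomorphism to $\mathbb T$ from the additive group of the ring $\mathscr R$ of integer Laurent polynomials in $T=(T_1,\dots,T_r)$. Let $\pi=\prod_j(1-T^{v_j})$. Collecting equal factors writes $\pi$ as a product of pairwise coprime $\pi_i$.

An element supported in $B$ and divisible by every $\pi_i$ has the form $\pi\pi'$. Newton polytopes add, and that of $\pi$ contains $0$, so $\pi'$ is supported in $B$. Thus $\lambda(\pi\pi')=0$. Hence, on the elements supported in $B$, $\lambda$ factors through their image in $\bigoplus_i\mathscr R/(\pi_i)$. Since $\mathbb T$ is divisible, it extends to this direct sum. The summands give the required $\lambda_j$. *Q.E.D.*

5.2. *Arrays in which a vertex of a cube is fixed by the others.* A *subcube* of $\{0,1,2\}^s$ is a product of two element sets.

LEMMA 5.2. *Let $s\ge3$, and let $g_\alpha$, $\alpha\in\{0,1,2\}^s$, be random variables in compact metric spaces. Suppose that*

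(a) *for each $\alpha$ and $l$, $g_\alpha$ is independent of the collection of all $g_{\alpha'}$ for which $\alpha'$ differs from $\alpha$ in some coordinate other than $l$;*

(b) *in each subcube, each variable is a Borel function of the others.*

*If $g_0$ is not constant, then there are Borel functions $\chi_\omega$ of modulus 1, for $\omega\in\{0,1\}^s$, such that $\prod_\omega\chi_\omega(g_\omega)=1$ and $E\chi_0(g_0)=0$.*

PROOF. By (a), the variables in a proper subset of a subcube are independent: repeatedly remove a vertex adjacent to a missing one. Thus $Y=(g_\omega)$, $\omega\in\{0,1\}^s\setminus\{0\}$, has independent coordinates. By (b), $g_0=a(Y)$ for some Borel $a$. Let $\mu$ be the law of $g_0$.

*Step 1. Opposite faces.* Let $F_j,F_j',F_j''$ consist of the vertices whose $j$th coordinate is $0,1,2$, respectively, and whose other coordinates are $0$ or $1$. Let $Y_j$ be the part of $Y$ indexed by $F_j$. Fix a vertex $\alpha\in F_j''$, and let $Z$ list the other variables on $F_j''$. The same removal argument shows that $Z$ is independent of $(g_0,Y)$.

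By (b), $g_\alpha$ is a function of $(g_0,Y_j,Z)$. It is also a function of $Z$ and the variables on $F_j'$. Moreover, $g_0$ is a function of $(Y_j,g_\alpha,Z)$. Fixing a typical value of $Z$, we obtain a random variable $\varphi_j$ which is a function of $(g_0,Y_j)$, is also a function of the variables on $F_j'$, and satisfies

$$g_0=G_j(Y_j,\varphi_j). \tag{5.3}$$

Independence in the subcube $F_j'\cup F_j''$ shows that $\varphi_j$ is independent of any proper subset of the variables on $F_j'$.

*Step 2. Commuting transformations.* Let $b_j$ be the vertex of $\{0,1\}^s$ whose only zero is in place $j$. It lies in $F_j$, and in $F_l'$ for $l\ne j$. Let $Y^j$ be $Y$ with its coordinate at $b_j$ replaced by an independent copy $\zeta_j$. This does not change $\varphi_j$. Hence, by (5.3),

$$a(Y^j)=T_j\big(a(Y)\big),$$

where the map $T_j$ depends only on $(Y_j,\zeta_j)$. Each of $a(Y)$ and $a(Y^j)$ is independent of $(Y_j,\zeta_j)$, and their roles are symmetric. So $T_j$ is almost surely invertible and preserves $\mu$. Also, $a(Y^j)$ is independent of $Y$.

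Replacing two coordinates in either order gives $T_iT_jg_0=T_jT_ig_0$ for $i\neq j$. Since $g_0$ is independent of $(Y_i,Y_j,\zeta_i,\zeta_j)$, the maps $T_i$ and $T_j$ commute.

The pairs $(Y,a(Y^i))$ and $(Y,a(Y^j))$ have the same law. We can therefore couple $\zeta_i$ and $\zeta_j$, each still independent of $Y$, so that $T_ig_0=T_jg_0$. Take a third index $l$, with $\zeta_l$ independent of all these variables. Then

$$T_i(T_lg_0)=T_lT_ig_0=T_lT_jg_0=T_j(T_lg_0).$$

Given $(Y,\zeta_i,\zeta_j)$, the point $T_lg_0$ has law $\mu$. So $T_i=T_j$ under this coupling. Consequently, the conditional law $\nu$ of $T_j$ given $Y$ is the same for all $j$. It is a function of each $Y_j$, and no coordinate belongs to all the $Y_j$. Hence $\nu$ is not random.

*Step 3. An eigenfunction.* With independent $\zeta_1,\zeta_2$, the maps $T_1,T_2$ are independent samples from $\nu$, and they commute. Thus the support of $\nu$, regarded as a set of unitary operators on $L_2(\mu)$ in the strong topology, is commutative.

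Since $(g_0,T_1g_0)$ has law $\mu\times\mu$, the integral of these operators over any Borel set has a bounded kernel. It is therefore compact and normal. For a small neighborhood of a point of the support, it is nonzero on the functions of mean zero. A finite dimensional eigenspace then contains a common eigenfunction $\chi_0$ of mean zero. Its modulus is constant, because $g_0$ and $T_1g_0$ are independent. Normalize it to have modulus 1.

*Step 4. Factorization.* Fix $j$, and put $\Xi=\chi_0\circ G_j$. For $l\ne j$, passing from $Y$ to $Y^l$ leaves $Y_j$ unchanged and replaces $\varphi_j$ by an independent copy $\varphi_j'$. The ratio $\Xi(Y_j,\varphi_j')/\Xi(Y_j,\varphi_j)$ is an eigenvalue of $T_l$. So it does not depend on the coordinates of $Y_j$ outside $F_l$.

The law of $(Y_j,\varphi_j,\varphi_j')$ is the same product law for all $l\ne j$, and each coordinate of $Y_j$ lies outside some $F_l$. Thus the ratio does not depend on $Y_j$ at all. It follows that $\chi_0(a(Y))$ is a function of $Y_j$ times a function of the remaining coordinates. Any two coordinates are separated in this way by some $j$. Hence $\chi_0(a(Y))$ is a product of functions of single coordinates. *Q.E.D.*

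## 6. Proof of Theorem 4.1

We use induction on the type, for all families and extreme laws at once.

Let $g$ have type $(0,0)$ and period $q$. For continuous $f$ with values in $[0,1]$, put $\psi=f(g)-E[f(g)\mid\xi]$, which is periodic. Lemma 4.2 applies with $\Phi^\pm=q1_{\{q\mid\tau\}}(1\pm\psi(Hb))$. So $\psi$ is orthogonal to itself, and $g$ is determined.

Now fix a later type $(r,p)$, and assume the theorem for all earlier types. Lemma 4.1 then applies to any added members of earlier type.

6.1. *Exact relations on a cube.* Let $r\ge1$, and let $v_1,\dots,v_s\in\mathbb Z^r$ be reduced. When $p\ge1$, they act on $w$ and leave $t$ fixed. We will consider members $g_\alpha$ of type $(r,p)$ with arguments

$$Hx+\sum_{j=1}^sh_{j,\alpha_j}v_j. \tag{6.1}$$

Here $\alpha$ ranges over $\{0,1\}^s$ or $\{0,1,2\}^s$, $h_{j,0}=0$, and the other $h_{j,a}$ are further coordinates.

Given $\alpha$ and $j$, there is an integer vector $\tilde v_j$ which moves the argument of $g_\alpha$ by $v_j$, and fixes that of each $g_{\alpha'}$ with $\alpha_j'\ne\alpha_j$. If $\alpha_j\neq0$, increase $h_{j,\alpha_j}$ by 1. If $\alpha_j=0$, move $Hx$ by $v_j$ and decrease each $h_{j,a}$, $a\ne0$, by 1.

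LEMMA 6.1. *Let $g_\omega$, $\omega\in\{0,1\}^s$, be such members under an extreme law. For almost every $m$, the following holds. Let $\chi_\omega$ be Borel functions of modulus 1, with $\chi_\omega=e(\cdot)$ if $p\ge1$. If $\prod\chi_\omega(g_\omega)$ is constant under $P_m$, then $E_m\chi_0(g_0)\ne0$.*

PROOF. Fix a realization. Let $m$ be a Lebesgue point of $m\mapsto E_mF$ for every continuous function $F$ of the $g_\omega$. Let $\eta$ be small, and let $\delta$ be much smaller. Choose continuous $\psi_\omega$ with $|\psi_\omega|\le1$ and $E_m|\psi_\omega(g_\omega)-\chi_\omega(g_\omega)|<\delta$, taking $\psi_\omega=e(\cdot)$ if $p\ge1$. Let $\phi_\omega\in\mathbb T$ be the phase of $\psi_\omega(g_\omega)$.

For small $\varepsilon$, the sum $\sum\phi_\omega$ is within $O(\delta)$ of a constant, in the mean, on the box of radius $\varepsilon N$ about $Nm$. The implied constants, here and below, do not depend on $\varepsilon,\delta,\eta$. Let $M$ be the integer part of a small fixed multiple of $\varepsilon N$. Let $\lambda$ be the leading coefficient of $\phi_0$, with $\lambda=\phi_0$ if $p=0$.

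Take differences along the $\tilde v_j$ belonging to the vertex $0$, and then $p$ differences in $t$. This removes every $\phi_\omega$ except $\phi_0$. It shows that $\|t_1\cdots t_p\,\partial_h\lambda(w)\|$ has mean $O(\delta)$, for $w$ within $C_0M$ of the center, $|h|\le C_0M$, and $|t_i|\le M$.

For $b\ge1$, the mean of $\min(1,b\|ta\|)$ over $|t|\le M$ is at least a constant times $\min(1,bM\|a\|)$. Using this $p$ times, we see that $\langle\partial_h\lambda\rangle$ has mean $O(\delta)$. By Lemma 5.1, $\phi_0$ is within $O(\eta)$, in the mean on the box of radius $M$, of

$$\phi^*=\Big[\phi_0-\lambda\binom{t-t_0}p\Big]+\sum_j\lambda_j\binom{t-t_0}p.$$

Here $t_0$ is the central value of $t$, and the binomial coefficient is 1 if $p=0$.

The function $\phi^*$ is a finite sum of functions of earlier type. The bracket has degree less than $p$, and vanishes if $p=0$. For the $j$th term, take coordinates $(w',y)$ in a basis of $\mathbb Z^r$ which ends with $v_j$. The term is then a real polynomial in $(y,t)$, with coefficients depending on $w'$. It is therefore a sum of polynomials in the variables $y+nt$, $0\le n\le s+p$, and these have types $(r-1,\cdot)$.

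By Lemma 4.1, $\phi^*$ is independent of $g_0$ given $\xi$. On a box of radius comparable to $\varepsilon N$, the mean of $\psi_0(g_0)e(-\phi^*)$ is $1-O(\eta)$. By the independence, its modulus is at most the mean of $|E[\psi_0(g_0)\mid\xi]|$. For small $\varepsilon$, this is at most $|E_m\chi_0(g_0)|+2\delta$. *Q.E.D.*

6.2. *Members of type $(r,0)$.* Call a bounded function $\psi$ on $\mathbb Z^r$ *$s$-uniform* if

$$\int W(\xi)\,\psi(H'x)\prod_{j=1}^sB_j(x)\,dx=0 \tag{6.2}$$

whenever $H'$ is a surjective integer matrix, $W$ is integrable, and each $B_j$ is bounded and invariant along an integer vector $\tilde v_j$ with $H'\tilde v_j\ne0$. This property implies uniformity of every lower order.

Let $g$ have type $(r,0)$. Let $f$ be continuous with values in $[0,1]$, and put $\psi=f(g)-E[f(g)\mid\xi]$. We show by induction on $s\ge2$ that every such $\psi$, in every realization of every extreme law, is $s$-uniform.

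Suppose that (6.2) fails. We may take $W$ continuous with compact support. Put $v_j=H'\tilde v_j$. By (2.1), $\Delta_{h_1v_1}\cdots\Delta_{h_sv_s}\psi(y)$ has a nonzero integral against some continuous, compactly supported function of $(y/N,h/N)$.

Choose a prime $\Pi$ with $\Pi/N$ finite and large, and identify a centered box with $(\mathbb Z/\Pi)^r$. Approximating the weight by trigonometric polynomials, we may replace it by a character of $(y,h)$. This is a product of characters of $y$ and of the $y+h_jv_j$. Hence $\psi$ correlates on the box with a character times a *dual function*

$$\mathscr D(y)=\operatorname*{mean}_{h\in(\mathbb Z/\Pi)^s}\ \prod_{\omega\ne0}F_\omega(y_\omega),\qquad|F_\omega|\le1.$$

Since $\Pi$ is prime, we may take the directions to be reduced. The character is a product of exponentials of functions of type $(0,1)$.

Let $s=2$. If $v_1=v_2$, the Fourier coefficients of $\mathscr D$ on each line in this direction have absolute sum at most 1. So we keep a nonzero correlation if we replace $\mathscr D$ by a suitable linear phase on each line, that is, by the exponential of a function of type $(r-1,1)$. If $v_1\ne v_2$, use them as coordinate directions in $(\mathbb Z/\Pi)^r$. Then $\mathscr D$ is an average of products of a $v_1$-invariant and a $v_2$-invariant function, and these have type $(r-1,0)$. In both cases Lemma 4.1 is contradicted.

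Let $s\ge3$. Let $\mathscr Z$ be the translation invariant $\sigma$-algebra generated by all dual functions with these directions. In the mean of $\prod_\omega F_\omega(y_\omega)$ over all cubes, each $F_\omega$ is integrated against a dual function. Therefore $\mathscr D$ is unchanged when each $F_\omega$ is replaced by $E[F_\omega\mid\mathscr Z]$.

Now replace the variable of averaging by $h+h'$, and sample $h'$. This shows that, for almost every $(y,h)$, $\mathscr D(y)$ is a Borel function of the values of countably many dual functions at the $y_\omega$, $\omega\ne0$. Repeat the argument for those dual functions, and continue. We obtain a countable vector $g'$ of dual functions, containing $\mathscr D$, whose value at any vertex of a cube is almost everywhere a Borel function of its values at the other vertices.

Add copies $g_\alpha'$ of $g'$, with the arguments (6.1) for $\alpha\in\{0,1,2\}^s$, where $H$ is the matrix of $g$. Consider a typical component, conditioned on a typical $\xi=m$. Condition (b) of Lemma 5.2 holds, since it is a Borel relation. Condition (a) holds by $(s-1)$-uniformity in a realization of that component, used with the vectors $\tilde v_j$, $j\ne l$.

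If $g_0'$ were not constant, Lemma 5.2 would contradict Lemma 6.1. So $g_0'$ is determined under almost every component. By Lemma 4.1, $\psi$ cannot have the correlation found above. This completes the induction on $s$.

Finally, put

$$\Phi^\pm=\prod_{z\in\mathbb Z^r,\ |z|\le L^2}\big(1\pm\psi(Hb+\tau z)\big),$$

substitute $x=b+\tau n$, and expand. Apart from $1\pm\psi(Hx)$, each term has a factor $\psi(Hx+\tau z)$ with $z\ne0$. Any other factor $\psi(Hx+\tau z')$ is invariant along a vector which increases $\tau$ by 1 and moves $Hx$ by $-z'$. The same is true of a test function $B(x)$, with $z'=0$. Such a vector moves $Hx+\tau z$ by $z-z'\ne0$. So the term is negligible, by uniformity. Lemma 4.2 gives $\psi=0$, and $g$ is determined.

6.3. *Members of type $(r,p)$ with $p\ge1$.* Fix a realization, let $\lambda$ be the leading coefficient of $g$, and put $A=\{w:\lambda(w)\text{ is minor}\}$.

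*Step 1. Up to a null set, the event $\{w\in A\}$ depends only on $\xi$. On this event $E[e(g)\mid\xi]=0$, and off it $g$ is determined.*

Off $A$, we have $\lambda=a/q+bN^{-p}$, with $a,q$ standard integers and $b$ finite. So $1_{A^c}e(g)$ is a Borel function of $\xi$ and of countably many functions of earlier type. These are functions of $w$, residues of $t$, and $g-\lambda\binom tp$. Lemma 4.1 gives

$$P\{w\notin A\mid\xi\}=E[e(-g)\mid\xi]\ E[1_{A^c}e(g)\mid\xi].$$

Hence $|E[e(g)\mid\xi]|=1$ wherever the left side is positive. By (2.2), $E[1_Ae(g)\mid\xi]=0$. The assertion follows. It remains to show that $A$ is null.

*Step 2. For any nonzero $v_1,\dots,v_s\in\mathbb Z^r$, $\partial_h\lambda(w)$ is minor for almost every $(w,h)$ with $w\in A$.*

This is trivial for $s=0$. Suppose that it holds for $s-1$, for all members of this type in all realizations of extreme laws, and that it fails here for $s$. We may take the directions to be reduced. Define

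$$\kappa(w)=\iint W(h)V(t)\,e\Big(\partial_h\lambda(w)\binom tp\Big)\,dh\,dt.$$

Here $W$ is the indicator of a large bounded box, and $V$ is the normalized indicator of the multiples of $n!$ in $[0,N/n]$. As $n\to\infty$, (2.2) and dominated convergence show that $\kappa(w)$ tends to the measure of the set of $h$ in the box for which $\partial_h\lambda(w)$ is major. So we can fix $n$ such that $\kappa\ne0$ on a part of $A$ of positive measure.

Replace the variables of integration by $(h+h',t+t')$, and sample $(h',t')$. On a large bounded region of $(w,h,t)$, this expresses $\kappa e(-g)$ as an almost everywhere limit of uniformly bounded finite sums:

$$\kappa(w)e\big(-g(w,t)\big)=\lim\sum_ca_c\Psi_c,\qquad\Psi_c=e\Big(\sum_{\omega\ne0}g_{\omega,c}(w_\omega,t)\Big). \tag{6.3}$$

Each $g_{\omega,c}$ is a translate of $\pm\lambda\binom tp$, and so has type $(r,p)$. Each $a_c$ is a constant times

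$$W(h+h_c')\,V(t+t_c')\,e\Big(\lambda(w)\binom{t+t_c'}p-g(w,t)\Big).$$

Thus $\kappa$ and the $a_c$ are functions of $\xi$ and of functions of earlier type. Add those functions, the $g_{\omega,c}$, and the differences $g_{\omega,c}-g_{\omega,c'}$ to the family.

By Lemma 4.1 and Step 1, there is a component in which (6.3) holds, $\kappa$ and the $a_c$ are determined, and

$$\kappa\ne0,\qquad E_me(g)=0 \tag{6.4}$$

for a set of $m$ of positive measure. For the rest of this step, work in a realization of that component. Let $\lambda'$, $\lambda_{\omega,c}$, and $\Lambda_c=\sum_{\omega\ne0}\lambda_{\omega,c}(w_\omega)$ be the leading coefficients there of $g$, of $g_{\omega,c}$, and of the phase of $\Psi_c$. By (2.2), the member representing $g_{\omega,c}-g_{\omega,c'}$ has leading coefficient $\mu_\omega=\lambda_{\omega,c}-\lambda_{\omega,c'}$, up to a major term.

We claim that, almost everywhere on the set where $\Lambda_c-\Lambda_{c'}=\sum_{\omega\ne0}\mu_\omega(w_\omega)$ is major, every term is major. Take a vertex $\omega$ in the sum which is adjacent, in coordinate $l$, to a vertex not in the sum. Suppose that the sum is major and $\mu_\omega(w_\omega)$ is minor on a set of positive measure. By (2.1), this set contains a positive measure of cubes along the vectors $\tilde v_j$, $j\ne l$, belonging to $\omega$. The alternating sum over such a cube removes all other terms. It makes a difference of $\mu_\omega$ of order $s-1$ major, contrary to the induction hypothesis. So this term is major and can be dropped. Repeating the argument proves the claim.

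By Step 1, the event that $\Lambda_c-\Lambda_{c'}$ is major therefore depends only on $\xi$, and $\Psi_c/\Psi_{c'}$ is determined on it. Off it, $\Psi_c$ and $\Psi_{c'}$ are conditionally orthogonal, by (2.2).

Fix a typical $m$ satisfying (6.4). Call $c$ and $c'$ equivalent if this event occurs at $m$, and choose one index from each class. The chosen $\Psi_c$ are orthonormal in $L_2(P_m)$, and by (6.3) their closed span contains $e(-g)$. Hence

$$\sum_c|E_m[e(g)\Psi_c]|^2=1.$$

On the other hand, (2.2) bounds $|E_m[e(g)\Psi_c]|$ by the conditional probability that $\lambda'+\Lambda_c$ is major. These events are disjoint for inequivalent indices, so

$$\sum_c|E_m[e(g)\Psi_c]|\le1.$$

One of the terms must therefore equal 1, and for that $c$ the product $e(g)\Psi_c$ is constant under $P_m$. Lemma 6.1 now contradicts (6.4). This proves Step 2.

*Step 3. The set $A$ is null.* Return to the original realization, and write $Hb=(w_b,t_b)$. For $z\in\mathbb Z^r$, define $\theta_0^z,\dots,\theta_p^z\in\mathbb T$ by

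$$g(w_b+\tau z,\,t_b+\tau l)=\sum_{j=0}^p\theta_j^z\binom lj,\qquad l\in\mathbb Z.$$

Let $F$ be a Fejér kernel. Let $\Phi^\pm$ be the product, over those $|z|\le L^2$ for which $w_b+\tau z\in A$, of

$$(1\pm\cos2\pi\theta_0^z)\prod_{j=1}^pF(\theta_j^z). \tag{6.5}$$

Here we use an internal version of the indicator of $A$.

Substitute $x=b+\tau n$, and write $Hx=(w,t)$ and $Hn=(z_0,l_0)$. Expand each factor (6.5) in characters of $\mathbb T^{p+1}$; its constant term is 1. With $y=w+\tau(z-z_0)$, each nonconstant term is a multiple of

$$1_A(y)\,e\Big(\sum_{l=0}^pa_l\,g(y,t+l\tau)\Big),\qquad0\ne a\in\mathbb Z^{p+1}. \tag{6.6}$$

For fixed $y$, the phase is a polynomial in $(t,\tau)$ with leading form $\lambda(y)Q(t,\tau)$, where $Q=\sum_la_l(t+l\tau)^p/p!$. These $p+1$ powers are linearly independent, so $Q\ne0$.

Consider a term of $\Phi^\pm$ which has a factor (6.6) with $z\ne z_0$. As in Section 6.2, the other factors and a test function $B(x)$ split into functions each of which is invariant along an integer vector that moves $y$. Apply (2.1). For fixed $y\in A$ and $h$, the resulting phase has leading form $\partial_h\lambda(y)Q(t,\tau)$. By Step 2 and (2.2), the term is negligible.

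Next consider a term whose only factor (6.6) has $z=z_0$, with $a_l\ne0$ for some $l\ge1$. Then $Q(t,\tau)-Q(t,\tau+h)$ is a nonzero form of degree $p$. So (2.1), applied once in the direction $\tau$, and (2.2) show that this term is negligible too.

The remaining terms add up to

$$1\pm c_n1_A(w)\cos2\pi g(w,t),\qquad c_n=\prod_{j=1}^p\hat F\Big(\binom{l_0}j\Big).$$

If $F$ has high enough order, then $|c_n-1|\le1/L$. By Lemma 4.2, $1_A\cos2\pi g$ is orthogonal to $\cos2\pi g$. By (2.2), their inner product is half the probability of $A$. So $A$ is null, and $g$ is determined by Step 1.

This completes the induction on the type, and the proofs of Theorems 4.1, 3.2, and 3.1. *Q.E.D.*

## REFERENCES

[1] T. AUSTIN, "Partial difference equations over compact Abelian groups, I: modules of solutions," arXiv:1305.7269.

[2] E. J. BALDER, "A general approach to lower semicontinuity and lower closure in optimal control theory," *SIAM J. Control Optim.*, Vol. 22 (1984), pp. 570–598.

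[3] M. BLUM, M. LUBY, and R. RUBINFELD, "Self-testing/correcting with applications to numerical problems," *J. Comput. System Sci.*, Vol. 47 (1993), pp. 549–595.

[4] O. A. CAMARENA and B. SZEGEDY, "Nilspaces, nilmanifolds and their morphisms," arXiv:1009.3825.

[5] G. ELEK and B. SZEGEDY, "A measure-theoretic approach to the theory of dense hypergraphs," *Adv. Math.*, Vol. 231 (2012), pp. 1731–1772.

[6] W. T. GOWERS, "A new proof of Szemerédi's theorem," *Geom. Funct. Anal.*, Vol. 11 (2001), pp. 465–588.

[7] B. GREEN and T. TAO, "The quantitative behaviour of polynomial orbits on nilmanifolds," *Ann. of Math.*, Vol. 175 (2012), pp. 465–540.

[8] B. GREEN, T. TAO, and T. ZIEGLER, "An inverse theorem for the Gowers $U^{s+1}[N]$-norm," *Ann. of Math.*, Vol. 176 (2012), pp. 1231–1372.

[9] A. GUPTA, S. YÜKSEL, T. BAŞAR, and C. LANGBORT, "On the existence of optimal policies for a class of static and sequential dynamic teams," *SIAM J. Control Optim.*, Vol. 53 (2015), pp. 1681–1712.

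[10] Y. C. HO and K. C. CHU, "Team decision theory and information structures in optimal control problems, Part I," *IEEE Trans. Automatic Control*, Vol. 17 (1972), pp. 15–22.

[11] B. HOST and B. KRA, "Nonconventional ergodic averages and nilmanifolds," *Ann. of Math.*, Vol. 161 (2005), pp. 397–488.

[12] T. KAUFMAN, D. KAZHDAN, and A. LUBOTZKY, "Isoperimetric inequalities for Ramanujan complexes and topological expanders," *Geom. Funct. Anal.*, Vol. 26 (2016), pp. 250–287.

[13] H. J. KUSHNER, "Necessary conditions for discrete parameter stochastic optimization problems," *Proceedings of the Sixth Berkeley Symposium on Mathematical Statistics and Probability*, University of California Press, 1972.

[14] P. A. LOEB, "Conversion from nonstandard to standard measure spaces and applications in probability theory," *Trans. Amer. Math. Soc.*, Vol. 211 (1975), pp. 113–122.

[15] P. R. MILGROM and R. J. WEBER, "Distributional strategies for games with incomplete information," *Math. Oper. Res.*, Vol. 10 (1985), pp. 619–632.

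[16] R. R. PHELPS, *Lectures on Choquet's Theorem*, 2nd ed., Berlin, Springer, 2001.

[17] N. SALDI, "Common information approach for static team problems with Polish spaces and existence of optimal policies," arXiv:2309.07571.

[18] N. SALDI and S. YÜKSEL, "Geometry of information structures, strategic measures and associated control topologies," arXiv:2010.07377.

[19] H. S. WITSENHAUSEN, "A counterexample in stochastic optimum control," *SIAM J. Control*, Vol. 6 (1968), pp. 131–147.

[20] ———, "Equivalent stochastic control problems," *Math. Control Signals Systems*, Vol. 1 (1988), pp. 3–11.

[21] S. YÜKSEL, "A universal dynamic program and refined existence results for decentralized stochastic control," *SIAM J. Control Optim.*, Vol. 58 (2020), pp. 2711–2739.

[22] S. YÜKSEL and N. SALDI, "Convex analysis in decentralized stochastic control, strategic measures, and optimal solutions," *SIAM J. Control Optim.*, Vol. 55 (2017), pp. 1–28.

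[23] "Box factors along frames of subgroups, and an inverse theorem for three dependent directions," arXiv:2612.22494.
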